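# Optimal Nonlinear $H_\infty$ Filtering on $SO(3)$ using Fixed Vector Directions, with Extensions to Moving Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal $H_\infty$ attitude filtering problem is solved for a rate gyro and fixed reference directions, with isotropic weights on each disturbance and on the initial error. The penalty is the squared generalized estimation error $\sin^2\tilde\theta$ of Aslam and Haydar, held at its maximum once the angular error $\tilde\theta$ exceeds $\pi/2$. On any finite or infinite horizon, an energy gain $\gamma$ is attainable if and only if the Riccati equation of the linearized problem has a positive definite solution. The least such gain is given explicitly. A filter with ten states attains it for all initial attitudes and all disturbances.

Two extensions treat moving directions. The gain of the linearized problem is again attained globally if the eigenvalues of its information matrix obey strict triangle inequalities. For arbitrary motion, every gain above the linearized optimum is attained globally if the penalty is clipped at a small angle, which depends only on the ratio of the two gains. An example shows that, with neither restriction, the linearized optimum can be out of reach.

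## 1 Introduction

An attitude filter combines gyro readings with body-frame observations of known directions. The usual tool is the Multiplicative Extended Kalman Filter (MEKF) [2]. When noise statistics are unreliable, one may ask instead for a bound $\gamma$ on the energy gain from the disturbances to the estimation error. For linear systems, a Riccati equation decides which bounds are feasible [3]. For nonlinear systems, its place is taken by a Hamilton–Jacobi equation for an information state, which is in general infinite-dimensional [4, 5].

Worst-case filters have been designed with quaternions [6], on the unit circle [7], and by invariant linearization on Lie groups [8]. The closest work to ours is that of Aslam and Haydar [1]. They pose the problem on $SO(3)$ with vector measurements and arrive at the MEKF with an extra term $\gamma^{-2}P^2$ in its Riccati equation. Their gain bound is stated for angular errors below $\pi/2$, and its derivation uses a small-error approximation (see Remark 6). They leave the optimal gain undetermined, and they suggest chordal storage functions and curvature corrections for further study.

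Results for large errors are available in related settings. Berkane and Tayebi [9] bound the gain from gyro disturbances for a complementary filter, excluding initial half-turn errors. Aguiar and Hespanha [10] give an $H_\infty$ estimator in Euclidean space for systems with implicit outputs. Van Goor and Mahony [11] solve a minimum-energy problem globally by embedding the quaternions in $\mathbb R^4$. We are not aware of a published determination of the least energy gain for the problem in [1].

The main contribution of this paper is that determination for fixed directions, together with a filter that attains the least gain globally (Theorem 3). The nonlinear optimum equals the linearized one. Theorems 7 and 9 give the two extensions to moving directions, under a triangle condition and with a clipped penalty, respectively.

We borrow the information-state viewpoint from [4, 5]. Storing vector data in a $4\times4$ matrix and reading off an eigenvector goes back to Davenport's q-method and its recursive versions [12, 13]. The linear form of the quaternion measurement is from [14]. The new elements are the terms by which the matrix pays for the estimation error, and the comparison arguments showing that it can always pay.

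Section 2 states the problem and a lower bound. Section 3 derives the optimal filter, and Section 4 treats moving directions. Section 5 tests the sharpness of the results on two analytic cases, and Section 6 concludes.

### 1.1 Notation

We write $x^\times y=x\times y$, $\mathbb P_s(A)=(A+A^\top)/2$, $A[x]=x^\top Ax$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Euclidean and Frobenius norms are $|\cdot|$, and the spectral norm is $\|\cdot\|$. On symmetric $3\times3$ matrices, the map $\mathbf E(N)=(\operatorname{tr}N)I-N$ has the inverse $\mathbf E^{-1}(Z)=\frac12(\operatorname{tr}Z)I-Z$.

Quaternions are identified with $\mathbb R^4$, and vectors with pure quaternions. The conjugate of $q$ is $\bar q$ and its vector part is $\operatorname{Im}q$. Multiplication by a unit quaternion is an isometry. A unit quaternion defines the rotation $R(q)x=qx\bar q$, and for symmetric $N$,

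$$\langle N,I-R(q)\rangle=2\,\mathbf E(N)[\operatorname{Im}q].\tag{1}$$

We use the standard *envelope rule*. Let $\mu(t)=\min_\xi f(t,\xi)$, where $\xi$ ranges over a compact set and $f$ is linear in some absolutely continuous matrices, with coefficients continuous in $\xi$. Then $\mu$ is absolutely continuous. For almost every $t$ we have $\dot\mu=\partial_tf(t,\xi)$ at every minimizer $\xi$, because $f(\cdot,\xi)-\mu\ge0$ vanishes at $t$. Differential relations are understood almost everywhere.

## 2 Problem Formulation

As in [1], the model is

$$\dot R=R(\omega+g\delta)^\times,\qquad y_i=R^\top r_i+k_i\varepsilon_i,\quad i=1,\dots,p,\tag{2}$$

with $g\ge0$ and $k_i>0$, on a horizon $[0,T)$, $0<T\le\infty$. The measured rate $\omega$ is locally integrable. The known references $r_i$ and the unknown disturbances $\delta,\varepsilon_i$ are locally square integrable. The directions are *fixed* if the $r_i$ are constant.

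An estimator maps the measured signals to a measurable curve $\hat R$ in $SO(3)$. Our filters are causal, although the lower bounds do not require this. Let $\tilde\theta\in[0,\pi]$ be the angle of $\tilde R=\hat R^\top R$. The penalty variable of [1] is $z=\frac12(\tilde R-\tilde R^\top)^\vee$, with $|z|^2=\sin^2\tilde\theta$. Since it vanishes at a half-turn, we use

$$\ell_\vartheta(\tilde\theta)=\sin^2\min\{\tilde\theta,\vartheta\},\quad 0<\vartheta\le\tfrac\pi2,\qquad \ell:=\ell_{\pi/2}.\tag{3}$$

Thus $\ell\ge|z|^2$ everywhere, with equality on the region considered in [1].

Fix a weight $w>0$ and a prior guess $\hat R_0=R(\hat q_0)$. Let $\theta_0$ be the angle between $\hat R_0$ and $R(0)$. The disturbance energy is

$$\mathcal E(t)=4w\sin^2\frac{\theta_0}2+\int_0^t\Big(|\delta|^2+\sum_i|\varepsilon_i|^2\Big).$$

An estimator *attains* $\gamma$ with the penalty $\ell$ if

$$\int_0^t\ell(\tilde\theta)\le\gamma^2\mathcal E(t)\tag{4}$$

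for all $t<T$, all $R(0)$ and all disturbances. The same term is used for other penalties.

The Riccati equation of the linearized problem is

$$\dot Q=S-\gamma^{-2}I-g^2Q^2,\qquad Q(0)=wI,\qquad S[x]=\sum_ik_i^{-2}|x\times r_i|^2.\tag{5}$$

Let $\bar R$ solve $\dot{\bar R}=\bar R\omega^\times$ with $\bar R(0)=\hat R_0$. Along $\bar R$, the substitution $Q=\bar RP^{-1}\bar R^\top$ turns the gain update of [1] into (5). We call $\gamma$ *admissible* if $Q$ is positive definite on $[0,T)$, and write $\gamma_{\rm lin}$ for the infimum of the admissible values. The following bound adapts the usual conjugate-point argument.

**Proposition 1.** *If an estimator attains $\gamma$ with some penalty $\ell_\vartheta$, then every $\gamma'>\gamma$ is admissible. In particular, $\gamma\ge\gamma_{\rm lin}$.*

*Proof.* Suppose that $\gamma'$ is not admissible. While its solution $Q$ is positive definite, $Q\preceq wI+\int S$. Hence $Q$ first becomes singular at some $t_1<T$. Solve $\dot x=g^2Qx$ with $0\ne x(t_1)\in\ker Q(t_1)$. Integrating the derivative of $Q[x]$ gives

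$$w|x(0)|^2+\int_0^{t_1}\big(|gQx|^2+S[x]\big)=\gamma'^{-2}\int_0^{t_1}|x|^2 .$$

For small $\nu>0$, both trajectories $R_\pm=\exp(\pm\nu x^\times)\bar R$ are consistent with the data $y_i=\bar R^\top r_i$. Their disturbances satisfy $|\delta|\le\nu|gQx|$ and $k_i|\varepsilon_i|\le\nu|x\times r_i|$. Each therefore has $\mathcal E(t_1)\le\nu^2\gamma'^{-2}\int|x|^2$.

The estimate is the same in both cases, so the errors satisfy $\tilde\theta_++\tilde\theta_-\ge2\nu|x|$. The penalty is nondecreasing and asymptotic to $\theta^2$ at zero. The average of the two penalties is thus at least $(1-o(1))\nu^2|x|^2$, uniformly on $[0,t_1]$. Letting $\nu\to0$ in (4) gives $\gamma\ge\gamma'$. ∎

## 3 Filter Derivation

We take a storage function that is quadratic in the quaternion and eliminate the disturbances exactly. We then choose the estimate and the term that pays for its error. Finally, we show that the resulting equation does not break down.

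### 3.1 Worst-case Disturbances

Define $4\times4$ matrices by

$$\Omega q=\tfrac12q\omega,\qquad D_iq=\frac{qy_i-r_iq}{2k_i},\qquad Y=\sum_iD_i^\top D_i .$$

The matrix $\Omega$ is skew-symmetric, and $4Y[q]=\sum_ik_i^{-2}|y_i-R(q)^\top r_i|^2$ for unit $q$. The filter state is a symmetric matrix $M$ with

$$\dot M=\Omega M-M\Omega+Y-g^2M^2-\gamma^{-2}C,\qquad M(0)=w(I-\hat q_0\hat q_0^\top),\tag{6}$$

where $C\succeq0$ remains to be chosen.

Let $q$ be the true quaternion, so that $\dot q=\Omega q+\frac g2q\delta$, and put $V=4M[q]$. The terms in $\Omega$ cancel in $\dot V$, and completing the square gives

$$\dot V+4\gamma^{-2}C[q]=|\delta|^2+\sum_i|\varepsilon_i|^2-|q\delta-2gMq|^2 .$$

Since $V(0)=4w\sin^2(\theta_0/2)$, it follows that

$$\gamma^2V(t)+\int_0^t4C[q]\le\gamma^2\mathcal E(t).\tag{7}$$

Hence $\gamma$ is attained if $4C[q]$ dominates the penalty and $M$ exists and stays positive semidefinite. While $M\succeq0$, it cannot escape to infinity, because $\operatorname{tr}M\le3w+\int\operatorname{tr}Y$.

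We need one inequality that holds whatever the measurements are. For a unit quaternion $q$ and a unit vector $e$,

$$D_i(eq)-e\,(D_iq)=k_i^{-1}(e\times r_i)\,q .$$

The triangle inequality gives $\sqrt{Y[q]}+\sqrt{Y[eq]}\ge\sqrt{S[e]}$. By the Cauchy–Schwarz inequality,

$$\frac{Y[q]}{\kappa}+\frac{Y[eq]}{1-\kappa}\ge S[e],\qquad 0<\kappa<1.\tag{8}$$

Every orthonormal pair $(q,q')$ has the form $(q,eq)$, with $e=q'\bar q$.

### 3.2 Filter Gain

Let $\lambda_1\le\dots\le\lambda_4$ be the eigenvalues of $M$. Let $\hat q$ be a unit eigenvector for $\lambda_1$, with ties broken by any Borel rule. We choose

$$\hat R=R(\hat q),\qquad C=\frac{\lambda_2I-(\lambda_2-\lambda_1)\hat q\hat q^\top}{\sigma},\qquad\sigma=(a_1+a_2)^2,\quad a_j=\sqrt{\lambda_j}.\tag{9}$$

With $\phi=\tilde\theta/2$ we have $|q\cdot\hat q|=\cos\phi$, so

$$4C[q]=\frac{4(a_1^2\cos^2\phi+a_2^2\sin^2\phi)}{(a_1+a_2)^2}\ge4\sin^2\phi\cos^2\phi=\sin^2\tilde\theta$$

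by the Cauchy–Schwarz inequality. The left side is nondecreasing in $\tilde\theta$, and $M\succeq\sigma C$. Therefore

$$4C[q]\ge\ell(\tilde\theta),\qquad V\ge\sigma\,\ell(\tilde\theta).\tag{10}$$

The square root in (9) is not Lipschitz at $\lambda_1=0$, so well-posedness needs an argument.

**Lemma 2.** *Equations (6) and (9) have a unique maximal solution with $M\succeq0$ and $\lambda_2>0$. It extends to $[0,T)$ if $\lambda_2$ is bounded below by a positive continuous function on $[0,T)$.*

*Proof.* Extend $C$ to the open set $\{\lambda_2>0\}$ by taking $a_1=\sqrt{\max(\lambda_1,0)}$. Its numerator is $\lambda_2I-(\lambda_2I-M)_+$, where the subscript denotes the positive part, and this is Lipschitz in $M$. So $C$ is continuous, and Carathéodory's theorem gives local solutions.

We have $C=GM=MG$ with $G=\lambda_2\sigma^{-1}\big(M+(\lambda_2I-M)_+\big)^{-1}$. Thus

$$\dot M=AM+MA^\top+Y,\qquad A=\Omega-\tfrac12g^2M-\tfrac12\gamma^{-2}G,$$

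and variation of constants gives $M\succeq0$. The continuation statement follows from the trace bound.

Uniqueness is standard where $\lambda_1>0$. Suppose that $\lambda_1(t_0)=0$. Near $t_0$ this eigenvalue is simple, and $\dot\lambda_1=Y[\hat q]-h\lambda_1$ with $h=g^2\lambda_1+(\gamma^2\sigma)^{-1}$. Consequently,

$$a_1(t)=\Big\|\,t'\mapsto \exp\Big(-\tfrac12\int_{t'}^th\Big)\,Y(t')^{1/2}\hat q(t')\Big\|_{L^2(t_0,t)} .$$

Locally, $h$, $C$ and $\hat q$ (with a fixed sign) are Lipschitz functions of the pair $(M,a_1)$. For two solutions that agree at $t_0$, let $\Delta$ be the supremum of $|M-M'|+|a_1-a_1'|$ on $[t_0,t_1]$. The last formula and the integrated form of (6) give $\Delta\le o(1)\Delta$ as $t_1\downarrow t_0$. Hence $\Delta=0$ for $t_1$ near $t_0$. ∎

The filter can be written in the variables of [1] on any interval where $\lambda_1<\lambda_2$. Conjugate (6) by left multiplication with $\hat q$, and write $\dot{\hat q}=\frac12\hat q(\omega+x)$. Then $M$ becomes $\lambda_1I+\operatorname{diag}(0,P^{-1})$, which defines $P$. The matrices $\Omega$ and $Y$ are replaced by

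$$-\frac12\begin{bmatrix}0&-x^\top\\x&(2\omega+x)^\times\end{bmatrix},\qquad Y[\hat q]\,I+\begin{bmatrix}0&l^\top/2\\l/2&-\sum_ik_i^{-2}\mathbb P_s(\hat y_i^\times y_i^\times)\end{bmatrix},$$

where $\hat y_i=\hat R^\top r_i$ and $l=\sum_ik_i^{-2}\hat y_i\times y_i$. The off-diagonal block of the equation reads $P^{-1}x+l=0$. Hence

$$\dot{\hat R}=\hat R(\omega-Pl)^\times.\tag{11}$$

### 3.3 Gain Update Equation

The diagonal blocks give

$$\begin{aligned}\dot P&=\mathbb P_s\big(P(2\omega-Pl)^\times\big)+P\Big(\sum_ik_i^{-2}\mathbb P_s(\hat y_i^\times y_i^\times)\Big)P+g^2(I+2\lambda_1P)+\frac{a_2-a_1}{a_2+a_1}\,\frac{P^2}{\gamma^2},\\ \dot\lambda_1&=\tfrac14\sum_ik_i^{-2}|y_i-\hat y_i|^2-g^2\lambda_1^2-\frac{\lambda_1}{\gamma^2\sigma},\end{aligned}\tag{12}$$

with $\lambda_2=\lambda_1+\|P\|^{-1}$. The matrix form (6) remains valid when $\lambda_1=\lambda_2$, where the estimate may jump.

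It remains to keep $\lambda_2$ away from zero. Put $s=\lambda_{\min}(S)$, and let

$$\dot m=s-\gamma^{-2}-g^2m^2,\qquad m(0)=w.\tag{13}$$

We show that, for all measurements,

$$4\lambda_2\ge\sigma\ge m\quad\text{as long as }m>0.\tag{14}$$

The first inequality is immediate. For the second, apply the envelope rule to $\lambda_1$ and to $\lambda_1+\lambda_2$, which is the minimum of $M[u_1]+M[u_2]$ over orthonormal pairs. For orthonormal eigenvectors $u_1,u_2$, this gives

$$\dot\lambda_j=Y[u_j]-g^2\lambda_j^2-\frac{\lambda_j}{\gamma^2\sigma},\qquad j=1,2.$$

For $\nu>0$, set $b_j=\sqrt{\lambda_j+\nu}$ and $\sigma_\nu=(b_1+b_2)^2$. Use (8) with $\kappa=b_1/(b_1+b_2)$, together with $\lambda_j\le b_j^2$, to obtain

$$\dot\sigma_\nu=(b_1+b_2)\Big(\frac{\dot\lambda_1}{b_1}+\frac{\dot\lambda_2}{b_2}\Big)\ge s-g^2\sigma_\nu^2-\frac{\sigma_\nu}{\gamma^2\sigma}.$$

Integrate over $[t_0,t_1]$, let $\nu\to0$, and subtract (13):

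$$(\sigma-m)(t_1)-(\sigma-m)(t_0)\ge g^2\int_{t_0}^{t_1}(m^2-\sigma^2).$$

Now $\sigma(0)=m(0)$. If $\sigma(t_1)<m(t_1)$, taking $t_0$ to be the last earlier time of equality gives a contradiction. This proves (14), and we can state the main result.

**Theorem 3.** *Let the directions be fixed. Put $\chi=0$ if $T=\infty$. Otherwise define $\chi>0$ by*

$$\int_0^w\frac{dx}{\chi^2+g^2x^2}=T.$$

*For $\gamma>0$, the following are equivalent.*

*(a) Some estimator attains $\gamma$ with the penalty $\ell$.*

*(b) The value $\gamma$ is admissible.*

*(c) $\gamma^{-2}\le s+\chi^2$.*

*(d) On $[0,T)$ we have $m>0$, the filter (6), (9) is defined for all measurements, and for all initial attitudes and disturbances,*

$$\gamma^2m(t)\,\ell(\tilde\theta(t))+\int_0^t\ell(\tilde\theta)\le\gamma^2\mathcal E(t).\tag{15}$$

*In particular, if $s+\chi^2>0$, the least attainable gain is $\gamma_{\rm lin}=(s+\chi^2)^{-1/2}$, and the filter attains it.*

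*Proof.* The solution of (5) is diagonal in an eigenbasis of $S$. By scalar comparison, its least entry is $m$. So (b) says that $m>0$ on $[0,T)$.

This always holds if $\gamma^{-2}\le s$. If $\gamma^{-2}=s+c^2$ with $c>0$, then $m$ reaches zero at time $\int_0^w(c^2+g^2x^2)^{-1}dx$. That time is at least $T$ exactly when $c\le\chi$. Thus (b) and (c) are equivalent.

Under (b), Lemma 2 and (14) show that the filter exists, and (7), (10) and (14) give (15). Clearly (d) implies (a). Finally, under (a), Proposition 1 shows that (c) holds for every $\gamma'>\gamma$, and hence for $\gamma$. ∎

**Remark 4.** On the infinite horizon the optimum is $s^{-1/2}$, whatever $w$ is. For two unit references at an angle $\beta\in(0,\pi)$ with $k_1=k_2=k$, it equals $k/\sqrt{1-|\cos\beta|}$.

The requirement in [1, Eq. (10)] has the initial term $|z_0|^2=\sin^2\theta_0$. Given any $\bar\theta<\pi$, take $w=\cos^2(\bar\theta/2)$. Then $4w\sin^2(\theta_0/2)\le|z_0|^2$ for $\theta_0\le\bar\theta$. That requirement therefore holds as written for these initial errors, for every $\gamma\ge s^{-1/2}$, and with no restriction on later errors.

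**Remark 5.** With zero innovation and $\lambda_1=0$, equations (11) and (12) are exactly the filter of [1]. Otherwise, (12) contains curvature terms of the kind used in the Geometric Approximate Minimum Energy filter [15]. It also contains the extra state $\lambda_1$, which accumulates innovation energy and weakens the $\gamma$-term. Whenever $\mathcal E(t)<m(t)$, (15) gives $\tilde\theta(t)<\pi/2$. In that case $4\lambda_1\le V<\sigma$, so $\lambda_1<\lambda_2$ and the estimate does not jump.

**Remark 6.** In [1], the filter uses a small-error approximation of the minimizing gain, whereas the dissipation inequality is checked for the exact one. The difference matters below $\pi/2$. Take three orthonormal references, $k_i^2=2$, $\omega=0$, $\gamma>1$, $g>0$ and no disturbances. The filter of [1] has the stationary gain $P=cI$ with $c=g/\sqrt{1-\gamma^{-2}}$, and then $\dot{\tilde\theta}=-c\sin\tilde\theta$. Its storage function $\gamma^2P^{-1}[z]$ has derivative $-2\gamma^2\cos\tilde\theta\,|z|^2$. This exceeds the required value $-|z|^2$ when $0<\cos\tilde\theta<1/(2\gamma^2)$. Our proofs do not use that inequality.

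## 4 Moving Directions

The derivation of (14) allows $s$ to vary with time, so (15) holds for moving directions as long as $m>0$. However, $m$ ignores information gathered about different axes at different times. With a single reference, for instance, $s\equiv0$. We now keep (6) and (7), and choose $C$ so as to use the full matrix equation (5).

### 4.1 Information Matrices with the Triangle Property

Suppose that a locally absolutely continuous symmetric matrix $Z(t)$ satisfies

$$\dot Z\preceq S-\gamma^{-2}I-g^2Z^2,\qquad Z(0)\preceq wI,\qquad\mathbf E^{-1}(Z)\succ0\tag{16}$$

on $[0,T)$. The last condition says that each eigenvalue of $Z$ is less than the sum of the other two.

Let $\mathcal D$ be the set of positive semidefinite $4\times4$ matrices of trace one. For $\rho\in\mathcal D$ with spectral decomposition $\sum_a\rho_au_au_a^\top$, put

$$X=\sum_a\rho_aR(u_a),\qquad v_{ab}=\operatorname{Im}(u_a\bar u_b).$$

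The map $\rho\mapsto X$ is linear; it is the known parametrization of the convex hull of $SO(3)$ [16]. Define

$$\Phi_Z(\rho)=\tfrac12\sum_{a,b}\rho_a\rho_bZ[v_{ab}]=\tfrac14\big\langle\mathbf E^{-1}(Z),\,I-XX^\top\big\rangle,$$

where the second form follows from (1). The first form shows that $\Phi_Z$ is linear and monotone in $Z$.

For $Z=I$ the two forms give $\Phi_I=\frac12(1-|\rho|^2)=\frac18(3-|X|^2)$. So $|X|^2$ is strictly convex in $\rho$, and $\rho\mapsto X$ is injective on $\mathcal D$. Under (16), $\Phi_Z$ is therefore strongly concave. Hence

$$\mu=\min_{\rho\in\mathcal D}\big\{\langle M,\rho\rangle-\Phi_Z(\rho)\big\}$$

has a unique minimizer $\rho$. It is continuous in $t$ and Lipschitz in $M$, locally uniformly in $t$. We take

$$C=\tfrac12(1+|\rho|^2)I-\rho,\qquad\hat R=R(\hat q),\quad\hat q\text{ a unit leading eigenvector of }\rho.\tag{17}$$

**Theorem 7.** *If (16) holds, the filter (6), (17) is defined on $[0,T)$ and attains $\gamma$ with the penalty $\ell$. In particular, this applies if the solution of (5) satisfies $2\lambda_{\max}(Q)<\operatorname{tr}Q$ throughout.*

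*Proof.* Let $\rho_1\ge\rho_2$ be the two largest eigenvalues of $\rho$. Then

$$4C[q]\ge2\big(1+\rho_1^2+\rho_2^2-2\rho_1\cos^2\phi-2\rho_2\sin^2\phi\big)\ge2(1-\cos^4\phi-\sin^4\phi)=\sin^2\tilde\theta .$$

The second expression is nondecreasing in $\phi$, so $4C[q]\ge\ell(\tilde\theta)$.

Since $\Phi_Z$ vanishes on matrices of rank one, $\mu\ge0$ implies $M\succeq0$. It is thus enough to prove $\mu\ge0$. Initially, for every $\rho\in\mathcal D$,

$$\langle M(0),\rho\rangle-w\Phi_I(\rho)=\tfrac w2|\rho-\hat q_0\hat q_0^\top|^2,$$

so $\mu(0)\ge0$. At the minimizer, we have

$$\langle C,\rho\rangle=\Phi_I(\rho),\qquad\langle Y,\rho\rangle-\Phi_S(\rho)=\tfrac14\sum_ik_i^{-2}|y_i-X^\top r_i|^2\ge0.$$

The envelope rule and (16) therefore give

$$\dot\mu\ge\langle\Omega M-M\Omega,\rho\rangle-g^2\big(\langle M^2,\rho\rangle-\Phi_{Z^2}(\rho)\big).\tag{18}$$

The gradient of $\Phi_Z$ at $\rho$ is the symmetric matrix $B$ given by $Bx=\sum_b\rho_b\big(Z\operatorname{Im}(x\bar u_b)\big)u_b$. By optimality, $\rho$ minimizes $\langle M-B,\cdot\rangle$ on $\mathcal D$. Hence each $u_a$ with $\rho_a>0$ is an eigenvector of $M-B$ for its least eigenvalue $\lambda_*$. For these indices,

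$$\xi_a:=\bar u_a(Mu_a)=\lambda_*+\sum_b\rho_bW_{ab},\qquad W_{ab}=\bar u_a(Zv_{ab})u_b .$$

Since $v_{ba}=-v_{ab}$, we have $W_{ba}=\overline{W_{ab}}$. So $c=\sum_a\rho_a\xi_a$ is real, and

$$c=\langle M,\rho\rangle=\lambda_*+2\Phi_Z(\rho),\qquad c+\lambda_*=2\mu.$$

The first term in (18) is $-\sum_a\rho_a\,\xi_a\cdot\omega=0$. For the second, expand

$$0\le\tfrac12\sum_{a,b}\rho_a\rho_b|W_{ab}-\xi_a-\bar\xi_b|^2=\Phi_{Z^2}(\rho)-\langle M^2,\rho\rangle+c^2+2\lambda_*c .$$

As $c^2+2\lambda_*c\le4\mu^2$, we obtain $\dot\mu\ge-4g^2\mu^2$. Hence $\mu\ge0$. ∎

### 4.2 Arbitrary Motion

We now assume only that some $\gamma_0$ is admissible, and denote its Riccati solution by $Q$. Fix $0<\eta\le1/5$ and set

$$\gamma^2=(1+5\eta)\gamma_0^2,\qquad\kappa=\eta^3/10,\qquad\sin^2\vartheta=4\kappa.\tag{19}$$

With $\lambda_j$ and $\hat q$ as in Section 3.2, take

$$\hat R=R(\hat q),\qquad C=\psi\,(I-\hat q\hat q^\top)+(1-\psi)\kappa I,\qquad\psi=\max\Big\{0,\,1-\frac{\lambda_1}{\kappa^2\lambda_2}\Big\}.\tag{20}$$

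This filter needs neither $Q$ nor the future of the references. Its analysis uses the quantity $d=\lambda_4-\lambda_1-\lambda_2-\lambda_3$, which measures the failure of the triangle property. The next lemma is akin to multiplicative perturbation bounds for the polar factor [17].

**Lemma 8.** *Let $\lambda_1<\lambda_2$ and $0<\kappa<1/2$, and let $e$ be a unit vector. Suppose that $q$ minimizes $(1-\kappa)M[q]+\kappa M[eq]$ over unit quaternions, and write $|q\cdot\hat q|=\cos\varphi$. Then*

$$\sin\varphi\le\frac{\kappa}{1-2\kappa}\Big(1+\frac{2(2\lambda_2+d)}{\lambda_2-\lambda_1}\Big).$$

*Proof.* After a right multiplication we may assume that $\hat q=1$. By (1), $M[q]=\lambda_1+\frac12\langle N,I-R(q)\rangle$ for a symmetric $N$. Its eigenvalues $n_1\ge n_2\ge n_3$ satisfy

$$n_2+n_3=\lambda_2-\lambda_1>0,\qquad 2n_2=2\lambda_2+d.$$

So $N=n_1uu^\top+N'$ with $|u|=1$ and $\|N'\|=n_2$. Since $R(e)=2ee^\top-I$, the rotation $R(q)$ maximizes $\langle JN,\cdot\rangle$, where $J=I-2\kappa(I-ee^\top)$.

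Put $j=|Ju|\in[1-2\kappa,1]$. Let $U$ be the rotation of a plane containing $u$ and $e$ such that $jUu=Ju$. Then $\|U-I\|=|Ju-ju|/j\le2\kappa/j$.

We also have $\|J-jU\|\le2\kappa$. Indeed, in an orthonormal basis of that plane starting with $u$, the columns of $J-jU$ are $0$ and $(2J_{12},\,J_{22}-J_{11})^\top$. The norm of the second is the gap $2\kappa$ between the eigenvalues of $J$. On the normal to the plane, $J-jU$ acts as the scalar $1-2\kappa-j$.

Write $R(q)=UR'$, and let $v$ be the vector part of a quaternion of $R'$. The singular values of $R'-I$ are $2|v|,2|v|,0$. Since $JN=jUN+(J-jU)N'$, maximality and (1) give

$$0\le\langle JN,\,UR'-U\rangle\le-2j(\lambda_2-\lambda_1)|v|^2+8\kappa n_2|v| .$$

Hence $|v|\le4\kappa n_2/\big(j(\lambda_2-\lambda_1)\big)$. The claim follows from $2\sin\varphi=\|R(q)-I\|\le2|v|+\|U-I\|$. ∎

**Theorem 9.** *For arbitrary references, let $\gamma_0$ be admissible and let $\gamma,\vartheta$ be given by (19). The filter (6), (20) is defined on $[0,T)$ and attains $\gamma$ with the penalty $\ell_\vartheta$. Consequently, every gain above $\gamma_{\rm lin}$ is attained with a clipping angle that depends only on its ratio to $\gamma_{\rm lin}$.*

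*Proof.* On $\{\lambda_2>0\}$ the matrix $C$ is locally Lipschitz, because $\psi$ vanishes near $\lambda_1=\lambda_2$. We work on the maximal interval of existence in this set. There,

$$\dot\lambda_1\ge-g^2\lambda_1^2-\frac{|\lambda_1|}{\gamma^2\kappa\lambda_2},$$

so $M\succeq0$ and $0\le\psi\le1$. Then $4C[q]$ is a convex combination of $4\sin^2(\tilde\theta/2)$ and $\sin^2\vartheta$, and both dominate $\ell_\vartheta(\tilde\theta)$. It remains to bound $\lambda_2$ from below.

*Step 1: a bound on $d$.* Let $\dot\tau=\gamma_0^{-2}-g^2\tau^2$ with $\tau(0)=0$. Let $u\perp\hat q$ be a unit eigenvector for $\lambda_4$. Then

$$2Y[u]\le\sum_ik_i^{-2}(|y_i|^2+|r_i|^2)=\operatorname{tr}Y,\qquad\operatorname{tr}C-2C[u]=\psi+2(1-\psi)\kappa\le1 .$$

If $d\ge0$, then also $\lambda_4^2-\lambda_1^2-\lambda_2^2-\lambda_3^2\ge d^2$. Differentiating $d=2\lambda_4-\operatorname{tr}M$ thus gives $\dot d\le\gamma^{-2}-g^2d^2$ wherever $d\ge0$. Since $d(0)=-w$, we conclude that $d\le\tau$.

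*Step 2: the comparison function.* Put $Z=(1-\eta)Q+\eta\tau I$. Convexity of the square and $(1-2\eta)(1+5\eta)\ge1+\eta$ give

$$\dot Z+g^2Z^2\preceq S-(1-2\eta)\gamma_0^{-2}I\preceq S-(1+\eta)\gamma^{-2}I.\tag{21}$$

Minimizing over orthonormal pairs $(q,q')$, with $e=q'\bar q$, define

$$\mu=\min\Big\{\frac{M[q]}\kappa+\frac{M[q']}{1-\kappa}-Z[e]\Big\}.$$

Then $\mu(0)\ge\eta w>0$. Testing with the first two eigenvectors gives

$$\frac{\lambda_1}\kappa+\frac{\lambda_2}{1-\kappa}\ge\mu+(1-\eta)\lambda_{\min}(Q)+\eta\tau.\tag{22}$$

So $\mu\ge0$ would yield the required bound on $\lambda_2$. By continuity, it suffices to prove $\dot\mu\ge0$ at almost every time where

$$-(1-\eta)\lambda_{\min}(Q)\le\mu\le0.\tag{23}$$

Fix such a time and a minimizing pair $(q,q')$.

*Step 3: the terms in $\Omega$ and $g$.* Define vectors $n_0,n$ by

$$Mq=q\,(M[q]+\kappa n_0),\qquad Mq'=q'\big(M[q']+(1-\kappa)n\big).$$

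A variation $(qx,q'x')$, with vectors $x,x'$, changes $e$ at the rate $q'(x'-x)\bar q$. It is tangent to the set of orthonormal pairs when this rate is a pure quaternion. For such variations, stationarity reads

$$n_0\cdot x+n\cdot x'=Ze\cdot\big(q'(x'-x)\bar q\big).$$

Taking $x=x'$ gives $n_0=-n$. The contribution of $\Omega$ to $\dot\mu$ is $-(n_0+n)\cdot\omega$, so it vanishes.

The identity $q\cdot Mq'=q'\cdot Mq$ now gives $(1-2\kappa)\,q\cdot(q'n)=0$. Thus $x=0$, $x'=n$ is an allowed variation, and $|n|^2=Ze\cdot(q'n\bar q)$. The vector $q'n\bar q$ has length $|n|$ and is orthogonal to $e$. Hence $|n|^2\le|Ze|^2-Z[e]^2$. Using $M\succeq0$ and $\mu\le0$, we obtain

$$\frac{|Mq|^2}\kappa+\frac{|Mq'|^2}{1-\kappa}=\frac{M[q]^2}\kappa+\frac{M[q']^2}{1-\kappa}+|n|^2\le Z[e]^2+|n|^2\le|Ze|^2.\tag{24}$$

*Step 4: the term in $C$.* We claim that

$$\frac{C[q]}\kappa+\frac{C[q']}{1-\kappa}\le1+\eta.\tag{25}$$

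With $\kappa I$ in place of $C$, the left side is $1/(1-\kappa)\le1+\eta$. So we need only check $I-\hat q\hat q^\top$ when $\psi>0$, that is, when $\lambda_1<\kappa^2\lambda_2$.

In that case (22), (23) and $\kappa\le8\cdot10^{-4}$ give $\eta d\le\eta\tau\le1.002\,\lambda_2$. By Lemma 8,

$$\sin\varphi\le\frac{\kappa\,(5+2.004/\eta)}{(1-2\kappa)(1-\kappa^2)}\le\frac{3.1\,\kappa}\eta .$$

The left side of (25), evaluated for $I-\hat q\hat q^\top$, is then at most

$$\frac{\sin^2\varphi}\kappa+\frac1{1-\kappa}\le1+\frac{10\kappa}{\eta^2}=1+\eta.$$

Finally, the envelope rule, (8), (24), (25) and (21) give

$$\dot\mu\ge S[e]-g^2|Ze|^2-(1+\eta)\gamma^{-2}-\dot Z[e]\ge0.$$

This proves the first assertion. For the second, given a target gain $\gamma'>\gamma_{\rm lin}$, choose $\eta$ with $(1+5\eta)\gamma_{\rm lin}^2<\gamma'^2$, and then an admissible $\gamma_0$ close enough to $\gamma_{\rm lin}$. ∎

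**Remark 10.** The angle $\vartheta$ limits only the penalty. The initial error, the later errors and the disturbances are unrestricted. It does not depend on the number, geometry or motion of the references, on the weights, or on the horizon. It is small, about $3^\circ$ for $\eta=1/5$, and we have not optimized the constants.

## 5 Sharpness Results

Both cases below use one observation. Let $R_\pm=\exp(\pm\alpha e^\times)$ with $|e|=1$ and $0<\alpha<\pi/4$. Let $\theta_\pm$ be the angles from a rotation $\hat R$ to $R_\pm$. Then

$$f(\hat R):=\tfrac12\big(\ell(\theta_+)+\ell(\theta_-)\big)-\sin^2\alpha\ge0,\quad\text{with equality only at }\hat R=I.\tag{26}$$

Indeed, $\theta_++\theta_-\ge2\alpha$. If the sum is larger, reducing the angles until it equals $2\alpha$ strictly decreases the penalty. When the sum equals $2\alpha$,

$$\sin^2\theta_++\sin^2\theta_-=1-\cos2\alpha\,\cos(\theta_+-\theta_-)\ge2\sin^2\alpha .$$

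Equality forces $\theta_\pm=\alpha$, so $\hat R$ is the geodesic midpoint $I$.

The data $y_i=\frac12(R_++R_-)^\top r_i$ are consistent with either attitude, with $\sum_i|\varepsilon_i|^2=\sin^2\alpha\;S[e]$.

### 5.1 Case A: A Larger Penalty

Let the directions be fixed, with $s>0$ and $T=\infty$. Let $\ell'\ge\ell$ be continuous, with $\ell'(\alpha)>\sin^2\alpha$ for some $\alpha\in(0,\pi/4)$. By (26) and compactness, there is $c>0$ such that

$$\tfrac12\big(\ell'(\theta_+)+\ell'(\theta_-)\big)\ge\sin^2\alpha+c\quad\text{for all }\hat R.$$

Choose $e$ with $S[e]=s$, and use the trajectories $R_\pm\bar R(t)$ with their midpoint data. Letting $t\to\infty$ shows that any gain attained with $\ell'$ satisfies

$$\gamma^2s\sin^2\alpha\ge\sin^2\alpha+c .$$

So the optimum for $\ell'$ strictly exceeds $\gamma_{\rm lin}$. The penalty in Theorem 3 therefore cannot be increased at any angle in $(0,\pi/4)$.

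### 5.2 Case B: Switching Directions

Let $T=2$, $g=0$, $\omega=0$, $k_1=k_2=1$ and $\hat R_0=I$. In terms of the standard basis, take $(r_1,r_2)=(e_1,e_2)$ on $[0,1)$ and $(r_1,r_2)=(e_3,0)$ on $[1,2)$. The value $\gamma=1$ is admissible for every $w>0$, since

$$Q(t)=wI+\operatorname{diag}\big(0,\,0,\,\min\{t,2-t\}\big).$$

For small $w$, this matrix violates the triangle property.

Take $\cos\alpha=4/5$ and $e=(e_2+e_3)/\sqrt2$, and supply the midpoint data. For $R_\pm$, the total energy is $\frac25w+\frac{18}{25}$. On $[0,1)$ the data are $y_1=(\frac45,0,0)$ and $y_2=(0,\frac9{10},\frac1{10})$.

A third explanation of these data is the constant rotation $R_3$ with $R_3^\top e_1=e_1$ and $R_3^\top e_2=(0,\frac45,\frac35)$. Its angle is also $\alpha$, and its energy at $t=1$ is

$$\tfrac25w+\tfrac1{25}+\tfrac1{100}+\tfrac14=\tfrac25w+\tfrac3{10}.$$

Put $f_3(\hat R)=\ell(\theta_3)-\frac3{10}$, where $\theta_3$ is the angle from $\hat R$ to $R_3$. Then $f_3(I)=\frac9{25}-\frac3{10}>0$. By (26) and compactness, there are absolute constants $L,c>0$ with $Lf+f_3\ge c$ on $SO(3)$.

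If an estimator attains some $\gamma\ge1$ with $\ell$, then both $\int_0^2f(\hat R)$ and $\int_0^1f_3(\hat R)$ are at most $\gamma^2(1+w)-1$. Since $f\ge0$, it follows that

$$\gamma^2(1+w)\ge1+\frac c{L+1}.$$

For small $w$, the infimum of the attainable gains is therefore strictly greater than $1\ge\gamma_{\rm lin}$. So the triangle condition cannot be omitted from Theorem 7, and Theorem 9 cannot hold with $\vartheta=\pi/2$ for all $\eta$.

## 6 Conclusion

For fixed directions and the penalty $\ell$, the nonlinear $H_\infty$ filtering problem on $SO(3)$ has the same optimal gain as its linearization. The filter (6), (9) attains that gain for all initial attitudes and disturbances, and it reduces to the filter of Aslam and Haydar along error-free trajectories.

For moving directions, the linearized gain is attained under a triangle condition, and it is approached arbitrarily closely with clipped penalties. Case B shows that some such restriction is necessary. The exact optimum for the penalty $\ell$ under arbitrary motion, and the largest clipping angle allowed in Theorem 9, remain open.

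## References

[1] F. Aslam and M. F. Haydar, "Nonlinear $H_\infty$ filtering on the special orthogonal group $SO(3)$ using vector directions," arXiv:2201.08998, 2022.

[2] J. L. Crassidis, F. L. Markley, and Y. Cheng, "Survey of nonlinear attitude estimation methods," *J. Guid. Control Dyn.*, vol. 30, no. 1, 2007.

[3] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Autom. Control*, vol. 36, no. 2, 1991.

[4] A. J. Krener, "Necessary and sufficient conditions for nonlinear worst case ($H_\infty$) control and estimation," *J. Math. Syst. Estim. Control*, vol. 4, no. 4, 1994.

[5] M. R. James and J. S. Baras, "Robust $H_\infty$ output feedback control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 40, no. 6, 1995.

[6] F. L. Markley, N. Berman, and U. Shaked, "Deterministic EKF-like estimator for spacecraft attitude estimation," *Proc. American Control Conference*, 1994.

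[7] M. F. Haydar and M. Lovera, "$H_\infty$ filtering on the unit circle," *Proc. IEEE CDC*, 2017.

[8] M.-A. Lavoie, J. Arsenault, and J. R. Forbes, "An invariant extended $H_\infty$ filter," *Proc. IEEE CDC*, 2019.

[9] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group $SO(3)$," arXiv:1606.06208, 2016.

[10] A. P. Aguiar and J. P. Hespanha, "Robust filtering for deterministic systems with implicit outputs," *Syst. Control Lett.*, vol. 58, no. 4, 2009.

[11] P. van Goor and R. Mahony, "Global minimum energy state estimation for embedded nonlinear systems with symmetry," *Proc. IEEE CDC*, 2024; arXiv:2409.08623.

[12] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guid. Control*, vol. 4, no. 1, 1981.

[13] I. Y. Bar-Itzhack, "REQUEST: A recursive QUEST algorithm for sequential attitude determination," *J. Guid. Control Dyn.*, vol. 19, no. 5, 1996.

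[14] D. Choukroun, I. Y. Bar-Itzhack, and Y. Oshman, "Novel quaternion Kalman filter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 42, no. 1, 2006.

[15] M. Zamani, J. Trumpf, and R. Mahony, "Minimum-energy filtering for attitude estimation," *IEEE Trans. Autom. Control*, vol. 58, no. 11, 2013.

[16] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "Semidefinite descriptions of the convex hull of rotation matrices," *SIAM J. Optim.*, vol. 25, no. 3, 2015.

[17] R.-C. Li, "Relative perturbation bounds for the unitary polar factor," *BIT*, vol. 37, 1997.
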